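\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm,footskip=1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\hl}[1]{\widehat\lambda^{\mathrm{#1}}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\dist{dist}
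\DeclareMathOperator\supp{supp}

\begin{document}
\title{Minimax estimation of the intensity of a spatial point process
with adversarial outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary point process in $\R^d$, $d\ge2$, is observed in a large window
after an adversary has added or deleted at most $\eps$ points per unit volume,
where $\eps$ is small and known. We study how well its intensity can be
estimated. The only assumption on the process is that smooth counts at scale $s$
have fluctuations at most $Ks^{(d-\alpha)/2}$ in $L^p$, so that $\alpha$ is a
hyperuniformity exponent. For all $\alpha\ge0$, $2\le p<\infty$ and large enough
$K$, we determine the minimax error over this class. The bounds match up to
constants, except in one range with $p>d$ where they match up to logarithms. The
error is of order $\eps$ if $\alpha\le d$, and is smaller by a power of $\eps$
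if $\alpha>d$. Beyond a second threshold, a median of tapered cell counts is
optimal. Between the two thresholds, a faster rate than the one guaranteed by
the median is obtained from the fact that outliers have integer mass. For the
zeros of the Gaussian entire function, the error can be made
$\mathcal O(\eps^{2-\eta})$ for any $\eta>0$.
\end{abstract}

\section{Introduction}

The intensity $\lambda$ of a stationary point process $\bX$ is usually estimated
by dividing the number of observed points by the volume of the window. If $\eps$
false points per unit volume have entered the data, this estimator is off by
$\eps$, however large the window. The basic question of robust intensity
estimation is how much of this error can be removed without assuming a
parametric model.

Early robust procedures are due to \citet{berndt}, who used Voronoi cells, and
to \citet{assuncao}, who treated Poisson processes. \citet{coeurjolly} gave a
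model-free theory for a median of jittered cell counts. He proved that it is
asymptotically normal on clean data and showed by simulation that it resists
points added or deleted in a small part of the window. \citet{biscio} extended
the limit theory to determinantal processes, and \citet{rousseau} studied the
median of the jittered Poisson distribution. These works do not determine the
best error attainable under contamination, and \citet[Section~6]{coeurjolly}
lists outliers spread over the whole window as an open issue.

For a Poisson process such outliers cannot be detected, since independent
Poisson noise only changes the value of $\lambda$. The situation may be
different for hyperuniform processes, whose large-scale fluctuations are
unusually small \citep{torquato,survey}. Their regularity is measured by an
exponent $\alpha$: smooth counts at scale $s$ have variance
$\mathcal O(s^{d-\alpha})$. Random vacancies destroy this property
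\citep{kim}. When $\alpha>d$, the argument of \citet{ghosh} even recovers the
number of points in a bounded set from the points outside it; see
\citet{rigidity} for the general theory. That argument needs to know where the
missing points are, and needs the rest of the pattern to be exact. Here the
errors have positive density and unknown locations, and they may be arranged so
as to conceal each other.

We find the minimax error in this setting (Theorem~\ref{thm:main}).
Table~\ref{tab} gives the answer when only variances are constrained. The error
$\eps$ of the standard estimator can be improved by more than a constant factor
exactly when $\alpha>d$. In dimension $d\ge3$ the optimal improvement is achieved
by a tapered version of Coeurjolly's median, with a number of cells proportional
to the number of outliers. In the plane there is a further regime,
$2<\alpha<4$, where an optimal estimator uses only the \emph{fractional parts}
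of tapered counts. Under higher moment bounds, this intermediate regime appears
in every dimension $d\ge2$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Range & Minimax error & Attained by\\
\midrule
$d\ge2$, $0\le\alpha\le d$ & $\eps$ & tapered mean\\
$d=2$, $2<\alpha<4$ & $\eps^{2-2/\alpha}$ & circular estimator\\
$d=2$, $\alpha=4$ & $(\eps/\log(1/\eps))^{3/2}$ & projection estimator\\
$d=2$, $\alpha>4$, or $d\ge3$, $\alpha>d$ & $\eps^{(d+\alpha)/(2d)}$
 & tapered median\\
\bottomrule
\end{tabular}
\caption{\label{tab}The minimax error, up to constants, for $p=2$ and under
Assumptions (i)--(iii) of Section~\ref{sec:assumptions}.}
\end{table}

Several ingredients have precedents. The analysis of the median is the usual
median-of-means argument \citep[see][]{lugosi}. The projection estimator follows
the minimum distance principle of \citet{donoho} and the notion of resilience of
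\citet{steinhardt}. Counts modulo one were used by \citet{aizenman} to show that
bounded fluctuations on the line force a periodic structure. Our multiscale
treatment of clusters of integer masses is in the spirit of the vortex ball
constructions of \citet{sandier} and \citet{jerrard}. The lower bound combines a
dyadic network, as in branched transport \citep{xia}, with moment matching, a
known way to produce large exponents $\alpha$ \citep{gabrielli,lotz}. To our
knowledge, the minimax rates for $\alpha>d$ are new.

Section~\ref{sec:background} describes the model and Section~\ref{sec:est} the
estimators. The main results are in Section~\ref{sec:results}, and
Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are
in Appendix~\ref{sec:proofs}.

\section{Background on spatial point processes}\label{sec:background}

A point process $\bX$ is a random locally finite subset of $\R^d$. We identify a
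pattern with its counting measure, so that $\bX(f)=\sum_{u\in\bX}f(u)$. If $\bX$
is stationary with intensity $\lambda\in(0,\infty)$, then
$\E\bX(f)=\lambda\int f$. We write $\Leb$ for Lebesgue measure and $\delta_x$
for the Dirac mass at $x$. Cubes are axis-parallel, and $tQ$ is the cube with
the same centre as $Q$ and $t$ times its side.

Fix $\alpha\ge0$, $2\le p<\infty$, $K>0$ and an integer $q>d+\alpha+1$. Put
\[
 \kappa=\frac{\alpha-d}2,\qquad \beta=d+p\kappa .
\]
Thus $\beta=\alpha$ when $p=2$, and $\beta>d$ if and only if $\alpha>d$. Let
$\mathcal F_s$ be the set of smooth functions $f$ that are supported in a cube
of side $3s$ and satisfy $\|\partial^jf\|_\infty\le s^{-|j|}$ for all
multi-indices with $|j|\le q$.

\begin{definition}
The class $\mathcal P=\mathcal P(\alpha,p,K)$ consists of the stationary point
processes, of any intensity $\lambda$, such that
\begin{equation}\label{eq:class}
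 \Big\|\bX(f)-\lambda\int f\Big\|_{L^p}\le Ks^{-\kappa}
 \qquad\text{for all } s\ge1,\ f\in\mathcal F_s .
\end{equation}
\end{definition}

If the pair correlation function $g$ satisfies $\int|g-1|<\infty$, as in
\citet{coeurjolly}, then \eqref{eq:class} holds with $\alpha=0$, $p=2$ and some
$K$. For $p=2$ and $\alpha>0$, it is the variance form of hyperuniformity with
exponent $\alpha$. The Ginibre process has exponent $2$, and the zero set of the
Gaussian entire function has exponent $4$ \citep{sodin,survey}.

The observation window is $W=[0,T]^d$, and $W'=[T/4,3T/4]^d$.

\begin{definition}
An $\eps$-contamination of $\bX$ is a random finite set $\bY\subset W$, defined
on the same probability space, such that
$\#(\bY\,\triangle\,(\bX\cap W))\le\eps T^d$. The minimax error
$\mathcal R(\eps,T)$ is the infimum of the numbers $u$ for which some estimator
$\widehat\lambda$ satisfies
$\mathrm P(|\widehat\lambda(\bY)-\lambda|\le u)\ge3/4$ for every
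$\bX\in\mathcal P$ and every $\eps$-contamination $\bY$ of $\bX$.
\end{definition}

The points of $\bY\,\triangle\,(\bX\cap W)$ are called outliers. They may depend
on $\bX$ in any way. Throughout, $c$ and $C$ are positive constants that depend
only on $d,\alpha,p,q,K$, and $a\asymp b$ means $cb\le a\le Cb$. A dyadic number
is a power of two, and sums over scales run over dyadic numbers.

\section{Estimators of $\lambda$}\label{sec:est}

Fix a smooth function $\zeta\not\equiv0$ with values in $[0,1]$ and support in
$[1/4,3/4]^d$. Fix also a smooth probability density $\psi$ supported in the
unit ball, and let $\psi_s=s^{-d}\psi(\cdot/s)$. When $\alpha>d$, let $r_\eps$
be the smallest dyadic number which is at least $\eps^{-1/\beta}$.

\subsection{The tapered mean and median}

For a cube $Q=z+[0,s]^d\subset W$, let $\zeta_Q=\zeta((\cdot-z)/s)$ and
$Z_Q=\bY(\zeta_Q)/\int\zeta_Q$. The tapered mean is $\hl{mean}=Z_W$. To define
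the tapered median, divide $W$ into $k^d$ equal cubes, where
$k=\lceil(4\eps T^d)^{1/d}\rceil$, and let $\hl{med}$ be the sample median of
the corresponding variables $Z_Q$. This is the estimator of \citet{coeurjolly}
with a taper in place of the jitter.

\begin{proposition}\label{prop:med}
Let $d\ge2$, let $\eps$ be small enough and let $T\ge1/\eps$. For every
$\bX\in\mathcal P$ and every $\eps$-contamination, each of the bounds
\[
 |\hl{mean}-\lambda|\le C\eps,\qquad
 |\hl{med}-\lambda|\le C\eps^{(d+\alpha)/(2d)}
\]
holds with probability at least $7/8$.
\end{proposition}

\begin{proof}
On clean data, \eqref{eq:class} gives $\|Z_Q-\lambda\|_{L^2}\le
Cs^{-(d+\alpha)/2}$ for a cube of side $s\ge1$. For $Q=W$ this is at most
$C\eps$, and the outliers change $Z_W$ by at most $C\eps$. The first bound
follows from Markov's inequality.

Since $\eps T^d\ge1$, the cells of the median have side $s\asymp\eps^{-1/d}$.
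Choose $C$ so that the clean value of $|Z_Q-\lambda|$ exceeds
$Cs^{-(d+\alpha)/2}$ with probability at most $1/32$. With probability at least
$7/8$, this happens for fewer than a quarter of the cells. At most another
quarter are affected by outliers. More than half of the $Z_Q$ are then within
$Cs^{-(d+\alpha)/2}$ of $\lambda$, and so is their median.
\end{proof}

\subsection{The circular estimator}

Let $\alpha>d$. Denote by $\varphi_{x,v}$ the convolution of $\psi_{r_\eps}$
with the indicator of the ball of centre $x$ and volume $v$. This function has
integral $v$, and it equals $0$ or $1$ outside a thin shell. An outlier outside
the shell changes $\bY(\varphi_{x,v})$ by an integer, and so leaves its
fractional part intact. The ball may therefore contain many outliers. For a
tuning parameter $V$, put
\[
 \Psi(\ell)=\frac{2}{V|W'|}\int_{V/2}^{V}\int_{W'}
 \cos\big(2\pi\{\bY(\varphi_{x,v})-\ell v\}\big)\dd x\dd v .
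\]
The function $\Psi$ is continuous and vanishes at infinity. We define
$\hl{circ}$ as its smallest maximizer on $\R$ if $\sup\Psi>0$, and as $0$
otherwise.

\subsection{The projection estimator}\label{sec:proj}

The last estimator searches for a regular pattern close to the data. We use it
when $d<\beta\le pd/(d-1)$. For a signed measure $\nu$ and a cube $Q$ of side
$s$, let $\|\nu\|_Q$ be the supremum of $|\nu(f)|$ over the smooth functions $f$
supported in $2Q$ with $\|\partial^jf\|_\infty\le s^{-|j|}$ for $|j|\le q+d+1$.
For dyadic $s\ge1$, let $\mathcal Q_s$ be the set of cells $Q$ of the grid
$s\Z^d$ with $2Q\subset W$. Define
\[
 e_s(\nu)=\frac{s^\beta}{T^d}\sum_{Q\in\mathcal Q_s}\|\nu\|_Q^p,
 \qquad \mathcal E(\nu)=\sum_{s\ge1}w_s\,e_s(\nu),
\]
where
\[
 w_s=\frac{\1(s\le1/\eps)}{\log(1/\eps)}\ \text{ if }\beta=\frac{pd}{d-1},
 \qquad
 w_s=\1(s\ge r_\eps)\Big(\frac{r_\eps}{s}\Big)^{\eta_0}\ \text{ if }
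 \beta<\frac{pd}{d-1}.
\]
Here $\eta_0\in(0,\beta-d)$ is fixed, with $\eta_0<\beta-p$ if $\beta>p$.

Call a rational number $\ell$ admissible if there is a pattern $\bx\subset W$,
obtained from $\bY$ by deleting points and adding points with rational
coordinates, such that
\begin{equation}\label{eq:adm}
 \#(\bx\,\triangle\,\bY)\le\eps T^d,\quad
 \mathcal E(\bx-\ell\,\Leb)<C_*,\quad
 |\ell-\hl{med}|<C_*\eps^{(d+\alpha)/(2d)} .
\end{equation}
The constant $C_*$ is chosen in Section~\ref{sec:upper}. We define $\hl{proj}$
as the first admissible number in a fixed enumeration of the rationals, or as
$\hl{med}$ if there is none. The search is countable, so $\hl{proj}$ is
measurable.

\section{Minimax results}\label{sec:results}

\subsection{General assumptions and discussion}\label{sec:assumptions}

The main theorem uses the following assumptions.

\medskip
\noindent(i) $d\ge2$, $\alpha\ge0$ and $2\le p<\infty$.

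\noindent(ii) $0<\eps\le\eps_0$ and $T\ge1/\eps$, where
$\eps_0=\eps_0(d,\alpha,p,q,K)$ is small enough.

\noindent(iii) $K\ge K_0$, where $K_0=K_0(d,\alpha,p,q)$ is large enough.

\medskip
Assumption (ii) makes the window large enough for contamination to dominate the
sampling error. It covers the case where $\eps$ is fixed and $T\to\infty$.
Assumption (iii) is used only for the lower bounds, where the class must contain
our examples. No mixing or ergodicity is required.

The rates involve two exponents,
\[
 \gamma_1=\frac{d+\alpha}{2d}=1+\frac{\beta-d}{pd},\qquad
 \gamma_2=\frac{d}{d-1}\Big(1-\frac1\beta\Big)=1+\frac{\beta-d}{(d-1)\beta}.
\]
When $\alpha>d$ both exceed $1$, and $\gamma_2>\gamma_1$ if and only if
$\beta<pd/(d-1)$.

The exponent $\gamma_2$ has a simple heuristic explanation. Under
\eqref{eq:class}, a surplus of one point at scale $s$ can occur with density at
most about $s^{-\beta}$. An adversary can thus move $\eps$ points per unit
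volume over a distance $\eps^{-1/\beta}$, for a total transport
$\eps^{1-1/\beta}$. To hide $\tau$ extra points per unit volume, their mass has
to be spread evenly, which requires a transport $\tau^{1-1/d}$. The two
quantities agree when $\tau=\eps^{\gamma_2}$.

\subsection{Results}

\begin{theorem}\label{thm:main}
Under Assumptions (i)--(iii), the following statements hold.

\noindent(a) If $\alpha\le d$, then $\mathcal R(\eps,T)\asymp\eps$.

\noindent(b) If $\alpha>d$ and $\beta>pd/(d-1)$, then
$\mathcal R(\eps,T)\asymp\eps^{\gamma_1}$.

\noindent(c) If $\alpha>d$ and $\beta=pd/(d-1)$, then
$\mathcal R(\eps,T)\asymp(\eps/\log(1/\eps))^{\gamma_1}$.

\noindent(d) If $\alpha>d$ and $\beta<pd/(d-1)$, then
$\mathcal R(\eps,T)\asymp\eps^{\gamma_2}$ when $\beta>p$, and
\[
 c\,\eps^{\gamma_2}\le\mathcal R(\eps,T)\le\eps^{\gamma_2}\log^C(1/\eps)
 \qquad\text{when }\beta\le p .
\]
The upper bounds hold for every $K>0$. They are attained by $\hl{mean}$ in (a),
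by $\hl{med}$ in (b), and by $\hl{proj}$ in (c) and (d).
\end{theorem}

For $p=2$ and $\alpha>d$ we have $\beta=\alpha>p$, so all the bounds match up to
constants. Cases (c) and (d) then occur only in the plane. The next result shows
that in case (d) with $p=2$, the explicit circular estimator is already optimal.
It also shows that on the line a small fixed proportion of outliers leaves no
asymptotic error.

\begin{theorem}\label{thm:circ}
Let $p=2$ and let Assumption (ii) hold. For every $\bX\in\mathcal P$ and every
$\eps$-contamination, the following bounds hold with probability at least $3/4$.

\noindent(a) If $d=2$, $\alpha>2$ and $V=c\,\eps^{-2+2/\alpha}$ with $c$ small
enough, then $|\hl{circ}-\lambda|\le C\eps^{2-2/\alpha}$.

\noindent(b) If $d=1$, $\alpha>1$ and $V=T/4$, then
$|\hl{circ}-\lambda|\le8/T$.
\end{theorem}

We finish with a standard disordered model. Let
$F(z)=\sum_{k\ge0}\xi_k(\pi\lambda)^{k/2}z^k/\sqrt{k!}$, where the $\xi_k$ are
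independent standard complex Gaussian variables. The zeros of this Gaussian
entire function form a stationary planar point process with intensity $\lambda$
\citep{sodin}.

\begin{corollary}\label{cor:gef}
For all $\lambda_0,\eta>0$ there are $C',\eps'>0$ with the following property.
If $\eps\le\eps'$ and $T\ge1/\eps$, there is an estimator whose error is at most
$C'\eps^{2-\eta}$ with probability at least $3/4$, for every
$\lambda\ge\lambda_0$ and every $\eps$-contamination of the zeros of $F$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Over the classes $\mathcal P$, arbitrarily placed outliers have no first-order
effect on the minimax error exactly when $\alpha>d$. The remaining error is
governed by the larger of two exponents. One comes from the median of cell
counts, and the other from the integer mass of the outliers.

Several questions remain open. (i) We do not know whether the logarithm in
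Theorem~\ref{thm:main}(d) is needed when $\beta\le p$. (ii) The lower bounds
concern the whole class, and they use randomly shifted periodic patterns, which
are ergodic but not mixing. A particular model may allow a smaller error. In
particular, we do not claim that the exponent $2$ in Corollary~\ref{cor:gef} is
optimal. (iii) The median requires $\eps$ to be known, and the circular and
projection estimators also use the parameters of the class. (iv) We have no
efficient algorithm for the projection estimator.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\eps$ is as small as needed. We call a smooth function $g$
\emph{$s$-regular} if $\|\partial^jg\|_\infty\le Cs^{-|j|}$ for
$|j|\le q+d+1$.

\subsection{Auxiliary results}

Let $g$ be $s$-regular with compact support. A smooth partition of unity
subordinate to the cubes $2Q$, where $Q$ runs over the cells of $s\Z^d$, gives
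\begin{equation}\label{eq:pu}
 |\nu(g)|\le C\sum_{Q:\,2Q\cap\supp g\ne\emptyset}\|\nu\|_Q .
\end{equation}
If $\mathcal Q'\subset\mathcal Q_s$ has at most $nT^d$ elements, H\"older's
inequality gives
\begin{equation}\label{eq:holder}
 T^{-d}\sum_{Q\in\mathcal Q'}\|\nu\|_Q
 \le n^{1-1/p}s^{-\beta/p}e_s(\nu)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:energy}
If $\bX\in\mathcal P$, then $\E e_s(\bX-\lambda\Leb)\le C$ for all dyadic
$s\ge1$.
\end{lemma}

\begin{proof}
Write $\nu=\bX-\lambda\Leb$. Let $\chi$ be $s$-regular, equal to $1$ on $2Q$ and
supported in $3Q$. Let $(f_k)_{k\in\Z^d}$ be the Fourier exponentials of $3Q$. A
function $f$ in the definition of $\|\nu\|_Q$ has an expansion
$f=\sum_kc_k\chi f_k$ with $|c_k|\le C(1+|k|)^{-q-d-1}$. Hence
\[
 \|\nu\|_Q\le C\sum_k(1+|k|)^{-q-d-1}|\nu(\chi f_k)| .
\]
The real and imaginary parts of $\chi f_k$ belong to $C(1+|k|)^q\mathcal F_s$.
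By \eqref{eq:class} and Minkowski's inequality,
$\E\|\nu\|_Q^p\le Cs^{-p\kappa}$. Finally, $\#\mathcal Q_s\le(T/s)^d$.
\end{proof}

\begin{lemma}\label{lem:comb}
For $R>0$, $f\in\mathcal F_s$ and $u\in\R^d$,
\[
 \Big|\sum_{x\in R\Z^d}f(x+u)-R^{-d}\int f\Big|\le C\min\{1,(R/s)^{q-d}\}.
\]
For $s\ge1$, the gradient of the sum with respect to $u$ is at most
$C_Rs^{d-q}$, where $C_R$ may also depend on $R$.
\end{lemma}

\begin{proof}
If $s\le R$, the sum has boundedly many nonzero terms. If $s\ge R$, apply the
Poisson summation formula, using $|\widehat f(\xi)|\le Cs^d(s|\xi|)^{-q}$ and
$q>d+1$.
\end{proof}

Fix a dyadic integer $n_0\ge q$ and let
$\mathcal G=\{0,1/n_0,\dots,(n_0-1)/n_0\}^d$. The next lemma says that a small
fractional transfer of mass can be imitated by moving whole points.

\begin{lemma}\label{lem:moment}
There is an integer $n_1\ge1$ such that, for all $w\in[0,1/n_1]$ and
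$u,u'\in[-1,1]^d$, there are vectors $(h_v)_{v\in\mathcal G}$ with $|h_v|\le Cw$
and
\[
 \sum_{v\in\mathcal G}\{P(v+h_v)-P(v)\}=w\{P(u')-P(u)\}
\]
for every polynomial $P$ of degree less than $q$.
\end{lemma}

\begin{proof}
The left-hand side defines a smooth map from $(\R^d)^{\mathcal G}$ to the dual
of the space of these polynomials modulo constants. Its differential at $0$ is
onto. Otherwise some nonconstant $P$ would have $\nabla P=0$ on $\mathcal G$,
which is impossible because the components of $\nabla P$ have degree less than
$n_0$. The map therefore has a smooth right inverse near $0$ which fixes $0$.
The functional on the right-hand side has norm at most $Cw$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}\label{sec:upper}

Cases (a) and (b) follow from Proposition~\ref{prop:med}. In cases (c) and (d)
we have $\sum_sw_s\le C$. By Lemma~\ref{lem:energy} and
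Proposition~\ref{prop:med}, we can choose $C_*$ so that $(\bX\cap W,\lambda)$
satisfies \eqref{eq:adm} with probability at least $3/4$. We work on this event.
Since $\mathcal E(\bx-\ell\,\Leb)$ is continuous in $\ell$ and in the positions
of the points, an admissible rational exists.

Let $\bx$ be a pattern associated with $\hl{proj}$, and put
\[
 D=(\bX\cap W)-\bx,\qquad \tau=\lambda-\hl{proj},\qquad \nu=D-\tau\Leb .
\]
The signed measure $D$ consists of atoms of mass $\pm1$. Writing $A=\supp D$, we
have
\begin{equation}\label{eq:apriori}
 \#A\le2\eps T^d,\qquad \mathcal E(\nu)\le C,\qquad
 |\tau|\le C\eps^{\gamma_1}\le C\eps .
\end{equation}
It remains to bound $|\tau|$, and the argument is deterministic. We write
$e_s=e_s(\nu)$.

Choose nested sets $\mathcal N_{2s}\subset\mathcal N_s\subset A$, $s\in2^{\Z}$,
such that $\mathcal N_s$ is a maximal subset of $A$ with mutual distances
greater than $s$. This is done by starting above the diameter of $A$ and adding
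points as $s$ decreases. Put
\[
 E_s=\mathcal N_{s/4}\setminus\mathcal N_{4s},\qquad b_s=T^{-d}\#E_s .
\]
A point belongs to at most four of the sets $E_s$, so
\begin{equation}\label{eq:sumb}
 \sum_sb_s\le8\eps .
\end{equation}

\begin{lemma}\label{lem:contour}
There are constants $c_0,C_0$ with the following property. Let $1\le r\le S$ be
dyadic and let $\rho=C_0S$. If $\rho\le T/8$, $|\tau|\rho^d\le c_0$ and
$\rho^{d-1}rb_r\le c_0$, then
\begin{equation}\label{eq:contour}
 |\tau|\rho^d\le CS^{-\kappa}e_S^{1/p}
 +C\rho^{d-1}\sum_{r\le s\le S}s^{1-\beta/p}\,b_s^{1-1/p}e_s^{1/p}.
\end{equation}
\end{lemma}

\begin{proof}
We construct a smooth approximation of the indicator of a ball which takes
integer values on $A$.

\emph{Step 1: clusters.} The $s$-components of $A$ are the connected components
of the graph that joins points at distance at most $s$. Put $A_{2S}=A$. For
dyadic $s\in[r,S]$, let $A_s$ be the set of points whose $s'$-component has
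diameter greater than $2s'$ for every dyadic $s'\in[s,S]$. Both $A_s$ and
$A_{2s}\setminus A_s$ are unions of $s$-components, and the components of the
latter have diameter at most $2s$.

For $r\le s\le S$, every $y\in A_s$ lies within $3s$ of $E_s$. Indeed, following
a path in the component of $y$, we find $y'\in A$ with $s<|y-y'|\le2s$. Choose
points of $\mathcal N_{s/4}$ within $s/4$ of $y$ and of $y'$. They are distinct
and less than $4s$ apart, so at least one of them is not in $\mathcal N_{4s}$.

\emph{Step 2: the test function.} Let $B$ be the ball of radius $\rho$ centred
at a point $x\in W'$, and put $\varphi_s=\1_B*\psi_s$. Let $F_s$ be the union of
the $s$-components of $A_{2s}\setminus A_s$ that come within distance $s$ of
$\partial B$. Let $\chi_s$ be the convolution of $\psi_{s/2}$ with the indicator
of the $s/2$-neighbourhood of $A_s$, and define $\theta_s$ from $F_s$ in the
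same way. These functions are $s$-regular. On $A$ they coincide with $\1_{A_s}$
and $\1_{F_s}$. Define
\[
 g=\varphi_S+\sum_{r<s\le S}\chi_s(\varphi_{s/2}-\varphi_s)
   -\sum_{r\le s\le S}\theta_s\varphi_s .
\]
For $y\in A_{2s}\setminus A_s$ the first sum telescopes, and
$g(y)=\varphi_s(y)\1(y\notin F_s)$. This is $0$ or $1$, since such a point is
farther than $s$ from $\partial B$ if it is not in $F_s$. For $y\in A_r$ we get
$g(y)=\varphi_r(y)$. Hence
\begin{equation}\label{eq:integer}
 D(g)\in\Z\qquad\text{whenever}\qquad\dist(A_r,\partial B)>r .
\end{equation}

Now write $g=g_0+\sum_{r<s\le S}g_s$, where
\[
 g_0=(1-\theta_S)\varphi_S,\qquad
 g_s=\chi_s(\varphi_{s/2}-\varphi_s)-\theta_{s/2}\varphi_{s/2}.
\]
The function $g_0$ is $S$-regular and equals $\1_B$ at distance more than $4S$
from $\partial B$. The function $g_s$ is $s$-regular, and its support lies
within $2s$ of $\partial B$ and within $s$ of $A_s$. Thus
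$\int|g-\1_B|\le C\rho^{d-1}S$, uniformly in $C_0\ge4$. We fix $C_0$ so large
that $|B|/2\le\int g\le2|B|$ and that all the cubes $2Q$ used below lie within
$2\rho$ of $x$, hence in $W$.

\emph{Step 3: choice of the centre.} Let $x$ be uniform on $W'$. By Step 1, the
condition in \eqref{eq:integer} fails with probability at most
$C\rho^{d-1}rb_r$. This is at most $1/4$ if $c_0$ is small.

Again by Step 1, the cubes that appear in \eqref{eq:pu} for $g_s$ belong to a
subfamily of $\mathcal Q_s$ which has at most $Cb_sT^d$ elements and does not
depend on $x$. Each of them appears with probability at most $C\rho^{d-1}s/T^d$.
For $g_0$, each of the at most $(T/S)^d$ cubes of $\mathcal Q_S$ appears with
probability at most $C(S/T)^d$. By \eqref{eq:pu} and \eqref{eq:holder},
$|\nu(g)|$ is bounded by a function of $x$ whose mean is at most the right-hand
side of \eqref{eq:contour}.

By Markov's inequality, there is an $x$ for which $D(g)\in\Z$ and $|\nu(g)|$ is
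at most twice that mean. If $c_0$ is small, then $|\tau\int g|\le1/2$, so $0$ is
an integer nearest to $\tau\int g$. Therefore
\[
 c|\tau|\rho^d\le\Big|\tau\int g\Big|\le\Big|D(g)-\tau\int g\Big|=|\nu(g)|.
 \qedhere
\]
\end{proof}

\subsubsection*{Case (c)}

Here $1-\beta/p=-1/(d-1)$ and $\gamma_1=1+\kappa/d=1-1/p+1/(d-1)$. Put
$J=\lfloor c_1\log_2(1/\eps)\rfloor$ and $b=\eps/J$. Let $R$ be the largest
dyadic number with $R^db\le c_2$, where $c_2$ is chosen below. For
$1\le j\le J$, set
\[
 S_j=2^jR,\qquad r_j=2^{-(d-1)j}R,\qquad\rho_j=C_0S_j,
\]
so that $\rho_j^{d-1}r_j=C_0^{d-1}R^d$. Fix $c_1$ small in terms of $d$ and
$\kappa$. For any fixed $c_2$ and small $\eps$, we then have $r_j\ge1$,
$\rho_j\le1/(8\eps)\le T/8$ and, by \eqref{eq:apriori},
$|\tau|\rho_j^d\le CJ\eps^{\kappa/d-dc_1}\le c_0$.

Let $u_s=b_s/b+e_s$. By \eqref{eq:apriori} and \eqref{eq:sumb},
$\sum_{1\le s\le1/\eps}u_s\le CJ$. Consequently the quantities
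\[
 U_j=e_{S_j}+\sum_{r_j\le s\le S_j}(r_j/s)^{1/(d-1)}u_s
\]
have sum at most $CJ$. Choose $j$ with $U_j\le C$, and note that this constant
does not depend on $c_2$. Then $b_{r_j}\le Cb$, so
$\rho_j^{d-1}r_jb_{r_j}\le c_0$ once $c_2$ is small enough. Since
$b_s^{1-1/p}e_s^{1/p}\le b^{1-1/p}u_s$, Lemma~\ref{lem:contour} gives
\[
 |\tau|\le CR^{-d-\kappa}+Cb^{1-1/p}\rho_j^{-1}r_j^{-1/(d-1)}
 \le CR^{-d-\kappa}+Cb^{1-1/p}R^{-d/(d-1)}\le Cb^{\gamma_1}.
\]

\subsubsection*{Case (d) with $\beta>p$}

In this case and the next we write $r=r_\eps$. By \eqref{eq:apriori} and the
definitions,
\begin{equation}\label{eq:d}
 e_s\le C(s/r)^{\eta_0}\ \ (s\ge r),\qquad r^{-\beta}\asymp\eps,\qquad
 (\eps r)^{d/(d-1)}\asymp\eps^{\gamma_2}.
\end{equation}
Suppose that $|\tau|\ge H\eps^{\gamma_2}$ for a large constant $H$. Choose a
dyadic $S$ such that $\rho=C_0S$ satisfies $2^{-d}c_0<|\tau|\rho^d\le c_0$. Since
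$|\tau|\le C\eps$ and $\beta>d$, we have $S\ge c\eps^{-1/d}\ge r$. Since
$\gamma_2<d$, we have $\rho\le T/8$. Moreover
$\rho^{d-1}r\eps\le CH^{-(d-1)/d}$ and $b_s\le2\eps$. So
Lemma~\ref{lem:contour} applies, and yields
\[
 2^{-d}c_0\le CS^{-\kappa+\eta_0/p}
 +C\rho^{d-1}r\eps\sum_{s\ge r}(s/r)^{1-(\beta-\eta_0)/p}.
\]
The first term tends to $0$ with $\eps$, because $\eta_0<p\kappa$. The series
converges because $\eta_0<\beta-p$, so the second term is at most
$CH^{-(d-1)/d}$. This is a contradiction for large $H$.

\subsubsection*{Case (d) with $\beta\le p$}

The series above now diverges, and we use a transport argument instead. We may
assume that $|\tau|\ge\eps^{\gamma_2}$. Then $L=|\tau|^{-1/d}$ satisfies
\[
 r<c\eps^{-1/d}\le L\le\eps^{1-\gamma_2/d}\,T,
\]
and $L/T$ tends to $0$ with $\eps$. Let
$W_s=\{x:\dist(x,W^c)\ge3\sqrt d\,s\}$. Let $\Lip_s$ be the set of $1$-Lipschitz
functions that vanish outside $W_s$ and are bounded by $s$ in absolute value.
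Define
\[
 \Phi(s)=T^{-d}\sup_{f\in\Lip_s}D(f),\qquad G(s)=\max\{1,\Phi(s)/(\eps r)\}.
\]
By \eqref{eq:apriori}, $G(r)\le2$.

\emph{Step 1: a sparse approximation of $D$.} Put
$h(x)=\min\{s,\dist(x,W_s^c)\}$. Add to $\R^d$ a point $*$ at distance $h(x)$
from each $x$, and replace $|x-y|$ by $\min\{|x-y|,h(x)+h(y)\}$. Then $\Lip_s$
is the set of functions that vanish at $*$ and are $1$-Lipschitz for this
pseudometric. Balance $D$ by an integer mass at $*$. By
Kantorovich--Rubinstein duality, $T^d\Phi(s)$ is the optimal transport cost
between the positive and negative parts. The masses are integers, so by
Birkhoff's theorem this cost is attained by a matching. Thus some positive atoms
of $D$ can be paired with negative ones in such a way that
\[
 T^d\Phi(s)=\sum_{\text{pairs }(x,y)}|x-y|+\sum_{\text{unpaired }x}h(x).
\]
Let $M$ be the restriction of $D$ to the unpaired atoms with $h(x)=s$. It has at
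most $T^d\Phi(s)/s$ atoms, and
\begin{equation}\label{eq:DM}
 |D(f)-M(f)|\le T^d\Phi(s)
\end{equation}
for every $1$-Lipschitz $f$ that vanishes outside $W_s$.

\emph{Step 2: a recursion.} Let $s\ge r$ and $S=\sigma s$ be dyadic with
$\sigma\ge2$, and let $f\in\Lip_S$. Let $g$ be $f$ truncated between the two
functions $\pm(S-\dist(\cdot,\supp M))_+$, with $g=0$ if $M=0$. Then
$g\in\Lip_S$ and $M(g)=M(f)$, so \eqref{eq:DM} gives
$|D(f)-D(g)|\le2T^d\Phi(s)$. Also $(g-g*\psi_s)/2\in\Lip_s$, so
$|D(g)-D(g*\psi_s)|\le2T^d\Phi(s)$.

The function $g*\psi_s/S$ is $s$-regular. Its support meets $2Q$ for at most
$C\sigma^dT^d\Phi(s)/s$ cells $Q$, all of which belong to $\mathcal Q_s$. In
addition, $\int|g|\le CS^{d+1}T^d\Phi(s)/s$. We write $D=\nu+\tau\Leb$ and apply
\eqref{eq:pu} and \eqref{eq:holder} to $g*\psi_s$. This gives
\[
 \Phi(S)\le4\Phi(s)+C\sigma^{d+1}
 \Big\{\Phi(s)^{1-1/p}(s^{1-\beta}e_s)^{1/p}+(s/L)^d\Phi(s)\Big\}.
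\]
By \eqref{eq:d}, it follows that
\begin{equation}\label{eq:rec}
 G(S)\le CG(s)\Big[1+\sigma^{d+1}
 \big\{(r/s)^{(\beta-1-\eta_0)/p}+(s/L)^d\big\}\Big].
\end{equation}

\emph{Step 3: iteration.} Fix $\vartheta>0$ with
$(d+1)\vartheta\le\min\{1,(\beta-1-\eta_0)/p\}$. Start from $s=r$. While $s<L$,
multiply $s$ by the smallest dyadic $\sigma$ strictly greater than
$\min(s/r,L/s)^\vartheta$. By \eqref{eq:rec}, each step multiplies $G$ by at
most a constant. Put $j=\log_2(s/r)$ and $j_*=\log_2(L/r)$. Each step increases
$j$ by at least $\max\{1,\vartheta\min(j,j_*-j)\}$, so there are at most
$C\log j_*\le C\log\log(1/\eps)$ steps. We end at a scale $S\in[L,2L]$ with
\[
 \Phi(S)\le\eps r\log^C(1/\eps).
\]

For the reverse bound, take $f=S\zeta(\cdot/T)$. Then $\pm f\in\Lip_S$ and $f/S$
is $S$-regular. By \eqref{eq:pu}, \eqref{eq:holder} with $n=S^{-d}$, and
$\eta_0<p\kappa$,
\[
 \Phi(S)\ge c|\tau|S-CS^{1-d-\kappa}e_S^{1/p}\ge cL^{1-d}.
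\]
The two bounds and \eqref{eq:d} give
$|\tau|=L^{-d}\le\eps^{\gamma_2}\log^C(1/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

The constants in this section do not depend on $K$.

\emph{Step 1: reduction.} Let $L$ be a large dyadic number, let $\tau=L^{-d}$,
and let $U$ be uniform on $[0,L)^d$. By Lemma~\ref{lem:comb}, $\bX=\Z^d+U$
belongs to $\mathcal P$ for large $K$. Suppose that $\bx'$ is an
$L\Z^d$-periodic set of density $1+\tau$ such that $\bX'=\bx'+U\in\mathcal P$
and $\bx'\,\triangle\,\Z^d$ has density at most $\eps/4$.

With probability at least $3/4$, the patterns $\bX$ and $\bX'$ differ by at most
$\eps T^d$ points in $W$. Put $\bY'=\bX\cap W$ on this event and
$\bY'=\bX'\cap W$ otherwise. Then $\bY'$ is an $\eps$-contamination of $\bX'$,
and $\bY=\bX\cap W$ is one of $\bX$. Three events of probability at least $3/4$
have a common point. Hence an estimator with guarantee $u$ takes a value within
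$u$ of both $1$ and $1+\tau$, and so $\mathcal R(\eps,T)\ge\tau/2$.

Let $\be_1=(1,0,\dots,0)$. In case (a), take
$\bx'=\Z^d\cup(L\Z^d+\be_1/2)$ with $\tau\asymp\eps$ and $\tau\le\eps/4$. Since
$\kappa\le0$, Lemma~\ref{lem:comb} shows that $\bX'\in\mathcal P$. From now on
$\kappa>0$. We again add one point per period, but we must now spread its mass
by moving other points.

\emph{Step 2: a network of fractional transfers.} Put $t=p$ if $\beta>p$, and
$t=\beta-1$ otherwise. Then $1<t\le p$ and $t<\beta$. For dyadic $\rho\le L$,
let
\[
 m_\rho=\tau\rho^d,\qquad \mu_\rho=m_\rho\sum_{x\in\rho\Z^d}\delta_x .
\]
Each $\mu_\rho$ has mean density $\tau$, and $\mu_L$ has unit atoms. Let $R$ be
the smallest dyadic number with $m_R^tR^{\beta-d}\ge1$. For large $L$ we have
$1<R<L$ and
\begin{equation}\label{eq:mR}
 m_R\asymp R^{-(\beta-d)/t}\le R^{-\kappa}.
\end{equation}
For dyadic $\rho\in[R,L)$, let $r=r(\rho)$ be the largest dyadic number with
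\begin{equation}\label{eq:r}
 r^{\beta-1}\le\rho^{d-1}m_\rho^{-t}=\tau^{-t}\rho^{d-1-dt}.
\end{equation}
The choice of $R$ gives $r(\rho)\le\rho$ and $r(R)\asymp R$. The exponent
$d-1-dt$ is negative. So each value of $r$ is taken by boundedly many $\rho$,
and the smallest value satisfies $r_{\min}\ge cL^{(d-1)/(\beta-1)}$.

For $\be\in\{0,1\}^d\setminus\{0\}$, put
\[
 \Lambda_{\rho,\be}=\{x+ir\be:\ x\in2\rho\Z^d,\ i=0,\dots,\rho/r-1\}
 \subset r\Z^d .
\]
This set has density $n_\rho=2^{-d}\rho^{1-d}/r$. Telescoping along each segment
gives
\begin{equation}\label{eq:tel}
 \mu_\rho-\mu_{2\rho}=\sum_{\be}\sum_{y\in\Lambda_{\rho,\be}}
 m_\rho(\delta_{y+r\be}-\delta_y).
\end{equation}

\emph{Step 3: replacing transfers by displacements.} Split each term of
\eqref{eq:tel} into $n_1$ equal parts, indexed by $k$, where $n_1$ comes from
Lemma~\ref{lem:moment}. There are $\mathcal O(\log L)$ triples $(\rho,\be,k)$.
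For large $L$ we can therefore give them distinct integer offsets
$a\in[0,r_{\min}/n_0)$.

For each triple, apply Lemma~\ref{lem:moment} with $w=m_\rho/n_1$,
$u=-a\be_1/r$ and $u'=\be+u$. For every $y\in\Lambda_{\rho,\be}$ and
$v\in\mathcal G$, move the point $y+a\be_1+rv$ of $\Z^d$ by $rh_v$. No point is
moved twice. Indeed, its first coordinate modulo $r_{\min}/n_0$ determines the
triple, and then $y$ and $v$ are determined because $y\in r\Z^d$ and
$v\in[0,1)^d$. Finally, add the points of $L\Z^d$. Call the resulting periodic
counting measure $\bx'$. It has density $1+\tau$.

For each triple, define the error measure
\[
 \omega=\sum_{v\in\mathcal G}
 \big(\delta_{a\be_1+r(v+h_v)}-\delta_{a\be_1+rv}\big)
 -\frac{m_\rho}{n_1}(\delta_{r\be}-\delta_0).
\]
It vanishes on polynomials of degree less than $q$. Let $\Omega_{\rho,\be,k}$ be
the sum of the translates of $\omega$ by the points of $\Lambda_{\rho,\be}$.
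Summing \eqref{eq:tel} over $\rho$ gives
\begin{equation}\label{eq:decomp}
 \bx'=\sum_{x\in\Z^d}\delta_x+\mu_R+\sum_{\rho,\be,k}\Omega_{\rho,\be,k}.
\end{equation}

\emph{Step 4: verification of \eqref{eq:class}.} Let $s\ge1$ and
$f\in\mathcal F_s$. By Lemma~\ref{lem:comb}, \eqref{eq:mR} and $q-d>\kappa>0$,
the first two terms of \eqref{eq:decomp}, applied to $f(\cdot+U)$, differ from
their means by at most $Cs^{-\kappa}$.

Fix a triple and write $\Omega=\Omega_{\rho,\be,k}$ and $m=m_\rho$. The measure
$\omega$ is supported in a ball of radius $Cr$. It is a sum of boundedly many
terms $w'(\delta_z-\delta_{z'})$ with $|w'|\le1$ and $|w'||z-z'|\le Cmr$. Hence
every translate $\tilde f$ of $f$ satisfies
\[
 |\omega(\tilde f)|\le C\min(1,mr/s),\qquad |\omega(\tilde f)|\le Cm(r/s)^q .
\]
For the second bound, subtract the Taylor polynomial of degree $q-1$. The
remainder has gradient at most $Cr^{q-1}s^{-q}$ on the ball.

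In the sum $\Omega(f(\cdot+U))=\sum_y\omega(f(\cdot+y+U))$, a term can be
nonzero only if one of the boundedly many atoms of $\omega$, translated by $y+U$,
lies in $\supp f$. The number of such terms is at most $C\max(1,s/r)^d$, and its
mean is at most $Cn_\rho s^d$. Moreover $n_\rho m^tr^\beta\le1$ by
\eqref{eq:r}. For $s\le r$, using $t\le p$, we obtain
\[
 s^{p\kappa}\E|\Omega(f(\cdot+U))|^p\le Cn_\rho s^\beta(mr/s)^t
 \le C(s/r)^{\beta-t}.
\]
For $s\ge r$, using $m^p\le m^t$, we obtain
\[
 s^{p\kappa}\E|\Omega(f(\cdot+U))|^p
 \le Cn_\rho s^\beta(s/r)^{d(p-1)}m^p(r/s)^{pq}\le C(r/s)^{p(q-d-\kappa)}.
\]
In both cases
$\|\Omega(f(\cdot+U))\|_{L^p}\le Cs^{-\kappa}\min(s/r,r/s)^c$. Each dyadic $r$
occurs for boundedly many triples, so these norms sum to at most $Cs^{-\kappa}$.
Thus $\bx'+U$ satisfies \eqref{eq:class} with a constant independent of $L$.

The measure $\bx'$ may have multiple points. We separate them by moving the added
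and displaced points periodically by a very small amount. There are finitely
many such points per period. By the gradient bound in Lemma~\ref{lem:comb}, a
small enough perturbation changes $\bx'(f(\cdot+U))$ by at most $s^{-\kappa}$,
for all $s\ge1$ and $f\in\mathcal F_s$. Hence $\bX'\in\mathcal P$ for
$K\ge K_0$.

\emph{Step 5: the number of outliers.} Since $\tau\le R^{-d}\asymp n_R$, the
density of $\bx'\,\triangle\,\Z^d$ is at most $C\sum_\rho n_\rho$. By
\eqref{eq:r},
\[
 n_\rho\asymp\big(\tau^t\rho^{\,dt-(d-1)\beta}\big)^{1/(\beta-1)} .
\]
In cases (b) and (c) we have $t=p$, and \eqref{eq:mR} gives
$R^{-d}\asymp\tau^{1/\gamma_1}$. The exponent of $\rho$ is negative in case (b)
and zero in case (c). In case (d) it is positive, whether $t=p$ or $t=\beta-1$,
and the sum is of order $L^{-(d-1)\beta/(\beta-1)}$. Therefore
\[
 \sum_\rho n_\rho\le C\times
 \begin{cases}
  \tau^{1/\gamma_1}&\text{in case (b)},\\
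  \tau^{1/\gamma_1}\log(1/\tau)&\text{in case (c)},\\
  \tau^{1/\gamma_2}&\text{in case (d)}.
 \end{cases}
\]
We can thus keep the density of outliers below $\eps/4$ with $\tau$ of order
$\eps^{\gamma_1}$, $(\eps/\log(1/\eps))^{\gamma_1}$ and $\eps^{\gamma_2}$
respectively. Step 1 concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:circ}}

Write $r=r_\eps$, so that $r^{-\alpha}\le\eps$. Let $\rho$ be the radius of a
ball of volume $V$, and put $H=\rho^{d-1}r\eps$. In both cases
$2r\le\rho\le T/8$ for small $\eps$. Moreover, $H$ can be made smaller than any
given constant, by the choice of $c$ in (a) and of $\eps_0$ in (b).

Let $\Gamma$ be the spectral measure of $\bX$, so that
$\Var\bX(f)=\int|\widehat f|^2\dd\Gamma$ \citep[Chapter~2]{survey}. By
\eqref{eq:class}, $\Var\bX(\psi_s)\le Cs^{-d-\alpha}$ for $s\ge1$. Choose $c'$
so that $|\widehat\psi(\xi)|\ge1/2$ for $|\xi|\le c'$. Then
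$\Gamma(|\xi|\le c'/s)\le Cs^{-d-\alpha}$, and in particular
$\Gamma(\{0\})=0$. A ball $B$ of radius at most $\rho$ satisfies the classical
bound $|\widehat{\1_B}(\xi)|^2\le C\rho^{d-1}|\xi|^{-d-1}$. We split the region
$0<|\xi|\le c'/r$ into dyadic shells and use $\alpha>1$. For $v\le V$ this gives
\[
 \Var\bX(\varphi_{x,v})\le C\rho^{d-1}
 \Big(\sum_{s\ge r}s^{1-\alpha}+r^{d+1}\Var\bX(\psi_r)\Big)
 \le C\rho^{d-1}r^{1-\alpha}\le CH .
\]

For $x\in W'$, the difference $\bY(\varphi_{x,v})-\bX(\varphi_{x,v})$ is an
integer unless an outlier lies within $r$ of the boundary of the ball. For each
$v\le V$, this happens for a fraction at most $CH$ of the centres $x\in W'$. Let
$\Delta$ be the average of
\[
 \big|e^{2\pi i\bY(\varphi_{x,v})}-e^{2\pi i\lambda v}\big|
\]
over $x\in W'$ and $v\in[V/2,V]$. We have shown that
$\E\Delta\le C(H+\sqrt H)$, which is at most $1/16$ for small $H$. So
$\Delta\le1/4$ with probability at least $3/4$. On this event,
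$\Psi(\lambda)\ge3/4$, whereas
\[
 \Psi(\ell)\le\frac14+\frac2{\pi V|\ell-\lambda|}<\frac34
 \qquad\text{if }|\ell-\lambda|>2/V .
\]
Hence $|\hl{circ}-\lambda|\le2/V$. \qed

\subsection{Proof of Corollary~\ref{cor:gef}}

We check that for every $p$ the zero set $\bX$ belongs to $\mathcal P(4,p,K)$,
with $K$ uniform in $\lambda\ge\lambda_0$. The constants below depend only on
$\lambda_0$.

We use the following inequality \citep[Theorem~1]{chen}. Let $Z_1,\dots,Z_n$ be
centred jointly Gaussian vectors whose joint covariance matrix is at most $m$
times its block diagonal part. Then
$\E\prod_ih_i(Z_i)\le\prod_i(\E h_i(Z_i)^m)^{1/m}$ for all nonnegative
measurable functions $h_i$.

The variables $F^*(z)=F(z)e^{-\pi\lambda|z|^2/2}$ are standard complex Gaussian,
with covariances of modulus $e^{-\pi\lambda|z-z'|^2/2}$. By the row sum bound on
eigenvalues, the inequality applies to every finite subfamily of
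$(F^*(z+k))_{k\in\Z^2}$ with $m=\sum_ke^{-\pi\lambda_0|k|^2/2}$. The variable
$I(z)=\log|F^*(z)|-\E\log|F^*(z)|$ is centred, its law does not depend on $z$ or
$\lambda$, and its moment generating function is finite near $0$. Therefore
\[
 \E\exp\Big(\sum_ka_kI(z+k)\Big)\le\exp\Big(C\sum_ka_k^2\Big)
\]
for every finitely supported real sequence with $\max_k|a_k|\le c$.

For $s\ge1$ and $f\in\mathcal F_s$, take $a_k=\pm cs\,\Delta f(z+k)/2$, where
$\Delta$ is now the Laplacian. Then $|a_k|\le c/s$ and $\sum_ka_k^2\le C$. It
follows that $\|\sum_k\Delta f(z+k)I(z+k)\|_{L^p}\le Cp/s$. Since
$\bX=(2\pi)^{-1}\Delta\log|F|$ in the sense of distributions,
\[
 \bX(f)-\lambda\int f
 =\frac1{2\pi}\int_{[0,1)^2}\sum_k\Delta f(z+k)I(z+k)\dd z .
\]
Minkowski's inequality gives \eqref{eq:class} with $\kappa=1$ and $K=Cp$.

For $p>2$ we have $p<\beta=p+2<2p$. So Theorem~\ref{thm:main}(d) applies with
$\gamma_2=2-2/(p+2)$, and it remains to take $p$ large. \qed

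\end{document}
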